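# $k$-Means with Negative Weights: An Accuracy Threshold at $1/k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to cluster a database given only a summary that approximates its $k$-means costs and may contain negative weights. Such summaries arise in differential privacy and in streaming. Given a list of candidate centers, local search turns an additive error $\Delta$ in the summary into an additive error $O(k\Delta)$ in the clustering. We show that, under the randomized Exponential Time Hypothesis, this factor of $k$ is optimal for polynomial time algorithms. For relative errors we obtain a sharp threshold: error $O(1/k)$ allows a constant factor approximation, and any asymptotically larger error allows no finite factor.

Without candidate centers, the problem is hard already for $k=2$. For every constant $\alpha>0$, no polynomial time algorithm finds even an $N^{o(1)}$-approximation from a signed coreset of size $N$ that preserves the cost of *every* pair of centers up to $1\pm\alpha$. In particular, negative weights cannot be efficiently removed from coresets.

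## 1 Introduction

A common way to cluster a database is to replace it by a weighted summary and run an approximation algorithm on the summary. Noise addition and sampling often make some of the weights negative. This is harmless for exhaustive search, since the best centers for an accurate summary are good for the database. The usual polynomial time algorithms, however, need nonnegative weights.

Kaplan and Stemmer [16, Footnote 4] met this difficulty in their locally private $k$-means protocol. Their server holds a set $Y$ of candidate centers with noisy weights, and these give the cost of any $k$ candidates up to an error $\Delta$. They show that local search still achieves a constant multiplicative error, with an additive error of roughly $k\Delta$ [16, Theorem C.2]. This step accounts for one factor of $k$ in their final bound. Exhaustive search would lose only $2\Delta$. We ask whether the difference is inherent.

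> *How accurate must a summary with negative weights be, if good centers are to be extracted from it efficiently?*

To make this precise, let a *signed set* be a finite set $P\subseteq\mathbb R^d\times\mathbb R$ of points with weights of either sign, and let

$$\operatorname{cost}_P(D)=\sum_{(x,w)\in P}w\cdot\min_{c\in D}\|x-c\|^2 .$$

A *database* $S$ is such a set with nonnegative weights. We write $\operatorname{OPT}_S(Y)$ for the least cost of $k$ centers from $Y$, and $\operatorname{OPT}_S=\operatorname{OPT}_S(\mathbb R^d)$.

**Definition 1.1.** *A signed set $P$ is $(\alpha,\Delta)$-accurate for a database $S$ on $Y\subseteq\mathbb R^d$ if every $D\subseteq Y$ with $1\le|D|\le k$ satisfies*

$$|\operatorname{cost}_P(D)-\operatorname{cost}_S(D)|\le\alpha\cdot\operatorname{cost}_S(D)+\Delta .$$

*If $Y=\mathbb R^d$, we call $P$ a signed $(\alpha,\Delta)$-coreset of $S$.*

An algorithm receives $P,k,\alpha,\Delta$, and the list $Y$ when there is one. It does not receive $S$, and it should output $k$ centers of low cost on $S$. We denote its input length by $N$. All our lower bounds assume the randomized Exponential Time Hypothesis (ETH).

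For a finite list $Y$, we determine the trade-off between time and error. In time $N^{O(p)}$ one can achieve additive error $O(k\Delta/p)$ and tolerate a relative error of order $p/k$. Conversely, either guarantee requires time $N^{\Omega(p)}$, even when $\operatorname{OPT}_S(Y)=0$. So the factor $k$ in [16] is optimal whatever multiplicative error is allowed. Moreover, a polynomial time algorithm can tolerate relative error $\alpha(k)\le1/2$ if and only if $\alpha(k)=O(1/k)$. Table 1 summarizes our results.

| Reference | Accurate on | Accuracy | Result |
|---|---|---|---|
| Kaplan and Stemmer [16] | a list $Y$ | $(0,\Delta)$ | cost $O(\operatorname{OPT}_S(Y)+k\Delta+\Lambda^2)$ in polynomial time |
| **Theorem 4.1** | a list $Y$ | $(\frac p{24k},\Delta)$ | cost $O(\operatorname{OPT}_S(Y)+k\Delta/p)$ in time $N^{O(p)}$ |
| **Theorem 4.4** | a list $Y$ | both $(0,\Delta)$ and $(\frac{4p}k,0)$ | cost below $\frac{k\Delta}{24p}$ needs time $N^{\Omega(p)}$, even if $\operatorname{OPT}_S(Y)=0$ |
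| **Theorem 5.7** | $\mathbb R^d$, with $k=2$ | $(\alpha,0)$ | no factor $N^{o(1)}$ in polynomial time |
| **Theorem 5.8** | $\mathbb R^d$, with good candidates given | $(\alpha,0)$ | no factor $o(\alpha k/\log k)$ in polynomial time |

**Table 1**: Clustering from a signed summary. Here $\Lambda$ bounds the diameter of the input, and $\alpha>0$ is an arbitrarily small constant.

### 1.1 Signed coresets

A coreset is accurate for all centers in $\mathbb R^d$, and one might hope that this much stronger promise makes negative weights harmless. It does for $k=1$, where the cost is a quadratic function of the center. We show that it fails for $k=2$.

With nonnegative weights, trying all pairs of input points already gives a 2-approximation for 2-means. With negative weights, no subpolynomial factor is achievable, however small the constant $\alpha$ is. Consequently, no polynomial time algorithm converts signed coresets into nonnegative ones, even with distortion $N^{o(1)}$.

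For large $k$, we show that signed coresets remain hard when they come with a list containing good centers. The threshold is then $1/k$ up to a logarithmic factor.

Our lower bounds apply to algorithms that rely only on the accuracy promise, and our instances have high dimension. They do not rule out exploiting the structure of a particular summary, such as the independence of its noise.

### 1.2 On negative weights in earlier work

Negative weights appear in the coresets of Feldman and Langberg [9], and the definition of private coresets in [16] allows them. Several works take care to avoid them. Braverman et al. [4] construct a signed coreset for $k$-median in dynamic streams. They note that standard algorithms do not apply to it, and give a second, more involved construction with nonnegative weights. Stemmer [21] improves the protocol of [16] by eliminating light candidates, so that the noisy weights are multiplicatively accurate. Our results show that, for $k$-means, no general post-processing step can replace such arguments.

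Known hardness results for coresets concern other tasks. Schwiegelshohn and Sheikh-Omar [20] show that coresets are hard to *verify*. Ghazi et al. [12] show that accurate coresets are hard to *construct privately*. Lower bounds for optimization with an erroneous value oracle, such as those of Hassidim and Singer [14], do not apply here, because our algorithm can read the points and weights of $P$. We know of no earlier lower bound for *using* an explicit summary that is promised to be accurate.

### 1.3 Our techniques

The main difficulty is the promise. A reduction must write down a function that is close, for all centers, to the cost function of a database that the reduction cannot compute.

We encode the unique solution of a hard instance as a set $T$ of short secret shares. Any $p$ shares reveal the solution. A short fingerprint test, which can be built without knowing the solution, checks whether $2p$ or more alleged shares are all genuine. We can therefore reproduce a quantity that depends on $T$, provided that it is a signed sum of terms each involving at least $2p$ shares. The function $\max\{0,|D\cap T|-2p\}$ is such a quantity, and it is within $2p$ of $|D\cap T|$. This gives the lower bound for lists.

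For coresets, a center may be any linear combination of alleged shares. We prove a simulation lemma that handles all such centers at once. It uses the fact that $k$ centers span at most $k$ dimensions, so the coordinates have bounded total influence. The remaining task is to approximate a fixed database by a signed measure whose low-order marginals vanish. For $k=2$ we do this by duality.

Several ingredients are borrowed. The shares combine multiplicative secret sharing [3], packing [10], and the embeddings of Cascudo et al. [5]. Deriving hardness from fingerprint protocols is the distributed PCP method [1, 18]. Guruswami et al. [13] also separate linear from coordinatewise constraints in ETH reductions. Hiding a signal by cancelling its low-order moments is familiar from statistical query lower bounds [8], and our duality argument follows the pattern of Cybenko [7].

## 2 Preliminaries

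We identify signed sets with finitely supported signed measures, and write $\delta_x$ for a unit mass at $x$. We write $s_+=\max\{s,0\}$. Inputs are rational. The databases we construct have rational weights, so they become multisets after a common scaling. Algorithms may be randomized, with success probability $2/3$.

### 2.1 Quadratic systems

Randomized ETH states that for some $\varepsilon>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\varepsilon v})$. By the sparsification lemma [15], we may replace $v$ by the number of variables plus the number of clauses.

A *quadratic system of size $\ell$* has unknowns $a_1,a_2,a_3\in\mathbb F_2^\ell$. It consists of affine equations over $\mathbb F_2$ and the constraint $a_3=a_1\odot a_2$, where $\odot$ is the coordinatewise product. It is *isolated* if it has exactly one solution.

**Lemma 2.1.** *Assuming ETH, there is $\varepsilon_0>0$ such that no algorithm running in time $2^{\varepsilon_0\ell}$ solves every sufficiently large isolated system with probability at least $1/2$.*

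*Proof.* Given a 3-CNF, use one coordinate for each variable, on which $a_1=a_2$. Use two coordinates for each clause, to multiply its three negated literals, and require the product to be zero. Solutions correspond bijectively to satisfying assignments. If a solution exists, then adding a random number of random affine equations isolates the system with probability $\Omega(1/\ell)$ [23]. So $O(\ell)$ calls to a solver decide satisfiability. □

### 2.2 Multiplication friendly embeddings

The next theorem packs many multiplications of bits into one field multiplication. Appendix A derives this form of it.

**Theorem 2.2** ([5])**.** *Given integers $1\le b\le n$, with $n$ large, one can construct in time $2^{O(n)}$ fields $\mathbb K\subseteq\mathbb F$ of characteristic two and $\mathbb F_2$-linear maps $\phi:\mathbb F_2^n\to\mathbb F$ and $\psi:\mathbb F\to\mathbb F_2^n$ such that $2^b\le|\mathbb K|\le2^bn^{O(1)}$, $|\mathbb F|=2^{O(n)}$, and*

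$$\psi(\phi(x)\phi(y))=x\odot y\qquad\text{for all }x,y .$$

Taking $y$ to be the all-ones vector shows that $\phi$ is injective.

### 2.3 Local search and uniform convergence

**Lemma 2.3** ([17], see [16, Lemma C.1])**.** *For every database $S$ and every $D\subseteq Y$ of size $k$, there is $D'\subseteq Y$ of size $k$ with $|D'\setminus D|\le1$ and*

$$\operatorname{cost}_S(D')-256\operatorname{OPT}_S(Y)\le\Big(1-\frac1{2k}\Big)\big(\operatorname{cost}_S(D)-256\operatorname{OPT}_S(Y)\big).$$

**Theorem 2.4** ([24, Theorems 2.6.7 and 2.14.1])**.** *Let $\mathcal G$ be a pointwise measurable class of functions with $|g|\le G$ for all $g\in\mathcal G$, whose subgraphs have VC dimension $V\ge1$. For independent copies $X_1,\dots,X_M$ of a random variable $X$,*

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1M\sum_ig(X_i)-\mathbb E\,g(X)\Big|=O\Big(\sqrt{V\cdot\mathbb E[G(X)^2]/M}\Big).$$

## 3 Hiding a set of centers

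**Notation.** In all reductions $p\ge2$ is a constant, $q=2p$, and $\ell$ is sufficiently large in terms of all fixed parameters. The constant hidden in $2^{O(\ell/p)}$ is always absolute.

**Lemma 3.1.** *Consider an isolated system of size $\ell$, and integers $\kappa\ge q$ and $b$ with $\log_2\kappa\le b\le\ell/p$. There are a field $\mathbb K$ with $2^b\le|\mathbb K|\le2^b\ell^{O(1)}$, distinct elements $\zeta_1,\dots,\zeta_\kappa\in\mathbb K$, an alphabet $\Sigma$ of size $2^{O(\ell/p)}$, a word $t\in\Sigma^\kappa$, and maps*

$$H^s,\ L^s_{I,r}:\Sigma\to\mathbb K\qquad(s\in\mathbb K,\ I\subseteq[\kappa],\ |I|\ge q,\ r\in I)$$

*with the properties below. Each of these objects except $t$ can be computed from the system in time $2^{O(\ell/p)}$.*

1. *The solution can be computed in time $2^{O(\ell/p)}$ from any $p$ of the pairs $(r,t_r)$.*
2. *Say that $y\in\Sigma^I$ passes the seed $s$ if $\sum_{r\in I}L^s_{I,r}(y_r)=0$. Then $t_I$ passes every seed, and every other $y$ passes $O(\ell|I|)$ seeds.*
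3. *Two distinct symbols collide under $H^s$ for $O(\ell)$ seeds. For every $s$, the map $\zeta_r\mapsto H^s(t_r)$ agrees with a polynomial over $\mathbb K$ of degree less than $p$.*

*Proof.* Apply Theorem 2.2 with $n=\lceil\ell/p\rceil$, and choose the $\zeta_r$ arbitrarily. Pad each unknown $a_i$ with coordinates forced to be zero, and split it into $p$ blocks $a_i^1,\dots,a_i^p$ of length $n$. For the unique solution, let $f_1,f_2$ be the polynomials over $\mathbb F$ of degree less than $p$ with $f_i(\zeta_j)=\phi(a_i^j)$ for $j\in[p]$. Set

$$\Sigma=\mathbb F^2,\qquad t_r=(f_1(\zeta_r),f_2(\zeta_r)).$$

Item 1 follows by interpolation.

For item 2, consider triples $(g_1,g_2,g_3)$ of polynomials over $\mathbb F$, of degrees less than $p,p,q$ respectively. Let $\mathcal A$ contain those triples for which some $a_1,a_2,a_3$ satisfy the *affine* equations of the system together with

$$g_1(\zeta_j)=\phi(a_1^j),\qquad g_2(\zeta_j)=\phi(a_2^j),\qquad\psi(g_3(\zeta_j))=a_3^j\qquad(j\in[p]).$$

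This is an affine space over $\mathbb F_2$. So is its image $\mathcal A_I\subseteq(\mathbb F^3)^I$ under evaluation at the points $\zeta_r$, $r\in I$.

For $y\in\Sigma^I$, write $y_r=(y_{r1},y_{r2})$. We claim that

$$(y_{r1},\,y_{r2},\,y_{r1}y_{r2})_{r\in I}\in\mathcal A_I\iff y=t_I .$$

The triple $(f_1,f_2,f_1f_2)$ proves the implication from right to left. Conversely, let $(g_1,g_2,g_3)$ witness the left side. Then $g_3-g_1g_2$ has degree less than $q$ and at least $q$ roots, so it is zero. By Theorem 2.2, $a_3=a_1\odot a_2$. Thus $(a_1,a_2,a_3)$ is the unique solution, and $y=t_I$.

Gaussian elimination gives $O(\ell|I|)$ affine equations for $\mathcal A_I$. Grouping their terms by $r$, we obtain bit vectors $E_{I,r}(y_r)$ of length $O(\ell|I|)$ whose sum is zero exactly when $y=t_I$. Read $E_{I,r}(y_r)$ as the coefficient vector of a polynomial, and let $L^s_{I,r}(y_r)$ be its value at $s$. Counting roots proves item 2.

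For item 3, write a symbol in a fixed $\mathbb K$-basis of $\mathbb F^2$. Read its $O(\ell)$ coordinates as the coefficients of a polynomial, and let $H^s$ be the value at $s$. Counting roots bounds the collisions. The last assertion holds because $H^s$ is $\mathbb K$-linear and $\zeta_r\in\mathbb K$. □

**Notation.** Let $U=[\kappa]\times\Sigma$ and $T=\{(r,t_r):r\in[\kappa]\}\subseteq U$.

Each of our reductions turns an isolated system into a clustering instance in time $2^{O(\ell/p)}$, so $N\le2^{O(\ell/p)}$. From a good clustering it computes $2^{O(\ell/p)}$ subsets of $U$ of size $p$, one of which lies in $T$. We can decode each subset by item 1 and check the result. Lemma 2.1 then gives the following.

**Observation 3.2.** *Assume ETH, and suppose that such a reduction succeeds with probability $1-o(1)$. There are absolute constants $\varepsilon>0$ and $p_0$ such that, for $p\ge p_0$, a good clustering cannot be found in time $O(N^{\varepsilon p})$.*

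## 4 Negative weights – the discrete setting

### 4.1 Trading time for error

The upper bound is a simple extension of the noisy local search of [16]. We swap several centers at a time, as in [2, 17], so that the error is paid once for every $p$ swaps.

---

**Algorithm `BatchLocalSearch`**

**Input:** A signed set $P$, a list $Y$, and integers $1\le p\le k\le|Y|$.

1. Compute an integer $Q\le2^{\operatorname{poly}(N)}$ such that every value $\operatorname{cost}_P(D)$, for $D\subseteq Y$, is a multiple of $1/Q$ in $[-Q,Q]$.
2. Let $D\subseteq Y$ be any set of size $k$.
3. Repeat $\lceil8k\ln(2Q^2)\rceil$ times: replace $D$ by a set $D'\subseteq Y$ of size $k$ that minimizes $\operatorname{cost}_P(D')$ subject to $|D'\setminus D|\le p$.
4. Output $D$.

---

**Theorem 4.1.** *Algorithm `BatchLocalSearch` runs in time $N^{O(p)}$. If $P$ is $(\alpha,\Delta)$-accurate for $S$ on $Y$ with $\alpha\le p/(24k)$, then its output satisfies*

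$$\operatorname{cost}_S(D)\le O(1)\cdot\operatorname{OPT}_S(Y)+O(k\Delta/p).$$

*Proof.* Let $\theta=1-(1-\frac1{2k})^p\ge\frac p{4k}$. Then $\frac{1+\alpha}{1-\alpha}\le1+3\alpha\le1+\frac\theta2$. Applying Lemma 2.3 $p$ times shows that the set chosen in an iteration satisfies

$$\begin{aligned}\operatorname{cost}_P(D')&\le(1+\alpha)\big((1-\theta)\operatorname{cost}_S(D)+256\,\theta\operatorname{OPT}_S(Y)\big)+\Delta\\&\le(1-\theta/2)\operatorname{cost}_P(D)+512\,\theta\operatorname{OPT}_S(Y)+2\Delta .\end{aligned}$$

The second line uses $\operatorname{cost}_S(D)\le(\operatorname{cost}_P(D)+\Delta)/(1-\alpha)$. Hence the output satisfies $\operatorname{cost}_P(D)\le\frac1{2Q}+E$, where $E=1024\operatorname{OPT}_S(Y)+4\Delta/\theta$. A positive value of $\operatorname{cost}_P$ is at least $1/Q$, so $\operatorname{cost}_P(D)\le2E$. Therefore $\operatorname{cost}_S(D)\le(2E+\Delta)/(1-\alpha)$. □

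### 4.2 Counting genuine shares

Let $8p\le k\le2^{\ell/(10p^3)}$, and apply Lemma 3.1 with $\kappa=k$ and $b=\lceil\ell/p^2\rceil$.

**Lemma 4.2.** *In time $2^{O(\ell/p)}$ one can compute sets $U_1,\dots,U_J\subseteq U$ and numbers $w_1,\dots,w_J\in[-1,1]$ such that the function*

$$F(D)=\sum_{i=1}^Jw_i\cdot\mathbf 1[D\cap U_i\ne\emptyset]$$

*satisfies $F(T)=k-q$, and $\big|F(D)-(|D\cap T|-q)_+\big|\le\frac1{4k}$ for every $D\subseteq U$ with $|D|\le k$.*

*Proof.* Fix a seed $s$. Consider a set $I\subseteq[k]$ of size $q+1$ and vectors $v,h\in\mathbb K^I$ with $\sum_rv_r=0$. Let $\pi$ be the polynomial of degree less than $p$ with $\pi(\zeta_r)=h_r$ for the $p$ smallest $r\in I$. Let $I^-$ be the set of positions outside $I$ that precede the $q$th smallest element of $I$. Define

$$B_r=\{(r,y):L^s_{I,r}(y)=v_r,\ H^s(y)=h_r\}\quad(r\in I),$$

$$B^-=\{(r,y):r\in I^-,\ H^s(y)=\pi(\zeta_r)\}.$$

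Let $F_s(D)$ be the sum, over all $I,v,h$, of the terms

$$\mathbf 1[D\cap B^-=\emptyset]\cdot\prod_{r\in I}\mathbf 1[D\cap B_r\ne\emptyset],\tag{1}$$

and let $F$ be the average of $F_s$ over the seeds. By inclusion–exclusion, (1) equals

$$\sum_{I'\subseteq I}(-1)^{|I'|+1}\,\mathbf 1\Big[D\cap\Big(B^-\cup\bigcup_{r\in I'}B_r\Big)\ne\emptyset\Big].$$

So $F$ has the required form, with $J\le(2k)^{q+1}|\mathbb K|^{2q+3}=2^{O(\ell/p)}$.

Now fix $D$. Call a seed *good* if both of the following hold.

- Whenever $q+1$ elements of $D$ at distinct positions pass the seed, they all belong to $T$.
- Every $(r,y)\in D\setminus T$ has $H^s(y)\ne H^s(t_r)$.

By Lemma 3.1, all but an $O(\ell p\,k^{q+1}2^{-b})$ fraction of the seeds are good. If $D=T$, then all seeds are good.

For a good seed, the product in (1) is nonzero exactly when $D$ contains $(r,t_r)$ for every $r\in I$, and $v,h$ are the hash values of $t_I$. In that case item 3 gives $\pi(\zeta_r)=H^s(t_r)$ for all $r$. So $D$ avoids $B^-$ exactly when it contains no element of $T$ at a position in $I^-$. The nonzero terms therefore correspond to taking the first $q$ elements of $D\cap T$ and one later element. That is, $F_s(D)=(|D\cap T|-q)_+$.

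For an arbitrary seed, every nonzero term is witnessed by $q+1$ elements of $D$, and these determine $I,v,h$. Thus $0\le F_s(D)\le k^{q+1}$. The error of $F$ is therefore $O(\ell p\,k^{2q+2}2^{-b})$. This is at most $1/(4k)$, because $k^{2q+3}\le2^{0.7\ell/p^2}$. □

### 4.3 A Euclidean instance

As in [16], we place both the database and the summary on the candidate list itself.

**Lemma 4.3.** *In time $2^{O(\ell/p)}$ one can compute an integer $A$, a Euclidean point set $Y$ containing a copy of $U$, and a signed set $P$ supported on $Y$, with the following property. Let $S$ be the copy of $T$, with unit weights. For every $D\subseteq Y$ with $1\le|D|\le k$, writing $j=|T\setminus D|$,*

$$\operatorname{cost}_S(D)\ge\tfrac32A^2j\qquad\text{and}\qquad|\operatorname{cost}_P(D)-\operatorname{cost}_S(D)|\le6pA^2\cdot j/k .$$

*Proof.* Take the sets of Lemma 4.2, and add $U_0=\emptyset$. Put $R=8k^2J$, $A=R^2$ and $M=R^3$. Take orthonormal vectors $e_{i,m}$ for $0\le i\le J$ and $m\in[M]$. The list $Y$ has two kinds of points.

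- For every $i$, the *cloud* of $U_i$ consists of the $M$ points $Ae_{i,m}$.
- Every $y\in U$ is represented by $\sum_{i:\,y\in U_i}\sum_me_{i,m}$, padded with ones in coordinates of its own until its squared norm is $A^2$.

All points have norm $A$. The inner product of two distinct points lies between $0$ and $JM=A^2/(8k^2)$. Hence

$$j\Big(1-\frac1{8k^2}\Big)\le\frac{\operatorname{cost}_S(D)}{2A^2}\le j,\tag{2}$$

which proves the first assertion.

For $i\ge1$, let $P$ spread weight $Aw_i$ evenly over the cloud of $U_i$. Give the cloud of $U_0$ the weight that brings the total to $k-q$, again spread evenly. Every point then has weight at most $(k+AJ)/M\le1/(4k^2)$ in absolute value.

A point of the $i$th cloud that is not in $D$ has squared distance $2A^2-2A\cdot\mathbf 1[D\cap U_i\ne\emptyset]$ from $D$. At most $k$ cloud points are in $D$. Therefore

$$\Big|\frac{\operatorname{cost}_P(D)}{2A^2}-\big(k-q-F(D\cap U)\big)\Big|\le\frac1{4k},\tag{3}$$

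and the left side is zero when $D\subseteq U$.

If $j=0$, then $D=T$ and both costs vanish. Otherwise, note that $k-q-(|D\cap T|-q)_+=\min\{j,k-q\}$, which is within $jq/k$ of $j$. By (2), (3) and Lemma 4.2,

$$\frac{|\operatorname{cost}_P(D)-\operatorname{cost}_S(D)|}{2A^2}\le\frac{jq}k+\frac1{2k}+\frac j{8k^2}\le\frac{3pj}k.\qquad\square$$

**Theorem 4.4.** *Assume ETH. There are absolute constants $\varepsilon>0$ and $p_0$ such that, for all fixed $p\ge p_0$ and $k\ge8p$, the following task cannot be solved in time $O(N^{\varepsilon p})$.*

> *The input is a list $Y$ and a signed set $P$ supported on $Y$. For an unknown set $S\subseteq Y$ of $k$ points, $P$ is both $(0,\Delta)$-accurate and $(4p/k,0)$-accurate on $Y$. Find $k$ centers whose cost on $S$ is less than $k\Delta/(24p)$.*

*The same bound holds when $k$ is part of the input and $k\ge N^{\varepsilon/p^2}$.*

*Proof.* Lemma 4.3 gives both promises, with $\Delta=6pA^2$. Given a solution, move each center to its nearest point in $Y$. Since $S\subseteq Y$, this multiplies the cost by at most 4. The resulting set $D$ has cost less than $kA^2$. So $|T\setminus D|<2k/3$, and $D$ contains at least $p$ elements of $T$. We try all of its at most $k^p$ subsets of size $p$, and apply Observation 3.2. For the last assertion, take $k=\lfloor2^{\ell/(10p^3)}\rfloor$. □

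**Corollary 4.5.** *Let $0\le\alpha(k)\le1/2$, and consider signed sets that are $(\alpha(k),0)$-accurate on a list $Y$. If $\alpha(k)=O(1/k)$, then centers of cost $O(\operatorname{OPT}_S(Y))$ can be found in polynomial time. Otherwise, assuming ETH, no polynomial time algorithm achieves any finite factor.*

*Proof.* In the first case use Theorem 4.1 with a constant $p$, or exhaustive search if $k<p$. In the second case, for every $p$ there is a $k$ with $\alpha(k)\ge4p/k$, and this forces $k\ge8p$. The instances of Theorem 4.4 have $\operatorname{OPT}_S(Y)=0$, so a finite factor would yield cost zero. □

## 5 Negative weights – the continuous setting

We now require accuracy for all centers in the space. Our databases will have a heavy point at the origin, which occupies one center. The effect of the other centers is measured by

$$\operatorname{gain}_x(D)=\|x\|^2-\min_{c\in D\cup\{0\}}\|x-c\|^2=\max_{c\in D\cup\{0\}}\big(2\langle x,c\rangle-\|c\|^2\big).$$

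For a signed measure $\mu$, let $\operatorname{gain}_\mu(D)=\int\operatorname{gain}_x(D)\,d\mu(x)$.

Suppose that $x$ ranges over a subspace $E$. Project $D$ to $E$, and let $\Pi$ be the orthogonal projection onto the span of the result. Then $\Pi$ has rank at most $|D|$, and

$$0\le\operatorname{gain}_x(D)=\operatorname{gain}_{\Pi x}(D)\le\|\Pi x\|^2.\tag{4}$$

Both $\|x\|$ and the distance from $x$ to $D\cup\{0\}$ are 1-Lipschitz and at most $\|x\|$. Hence

$$|\operatorname{gain}_x(D)-\operatorname{gain}_{x'}(D)|\le2(\|x\|+\|x'\|)\,\|x-x'\|.\tag{5}$$

### 5.1 Simulating a measure on hidden coordinates

In this section $\kappa\ge q$ and $k$ are constants. Apply Lemma 3.1 with $b=\lfloor\ell/(p\kappa)\rfloor$. Let $\iota:\mathbb R^\kappa\to\mathbb R^U$ be the linear isometry sending $e_r$ to $e_{(r,t_r)}$, which the reduction does not know. We write $\iota\nu$ for the image of a measure $\nu$.

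**Definition 5.1.** *A signed measure on $\mathbb R^\kappa$ is admissible if it is a linear combination of measures*

$$\bigotimes_{r\in I}(\beta_r-\delta_0)\otimes\bigotimes_{r\notin I}\delta_0,\tag{6}$$

*where $|I|\ge q$, and each $\beta_r$ is a finitely supported probability distribution on $\mathbb R$ with mean zero. It is algebraic if all its coefficients, atoms and probabilities are algebraic numbers.*

We may replace the factors $\beta_r-\delta_0$ by any finitely supported signed measures with zero mass and zero first moment. Indeed, the positive and negative parts of such a measure have the same mass and first moment. After adding a common atom, they are equal multiples of two mean-zero distributions.

**Lemma 5.2.** *Fix $p,\kappa,k$ and an algebraic admissible measure $\nu$. There are $\varepsilon_1\in(0,1/p]$ and a randomized algorithm that, given an isolated system, computes in time $2^{O(\ell/p)}$ a signed set $P_0$ in $\mathbb R^U$ with the following property. With probability $1-o(1)$,*

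$$|\operatorname{gain}_{P_0}(D)-\operatorname{gain}_{\iota\nu}(D)|\le2^{-\varepsilon_1\ell}$$

*for every set $D$ of at most $k$ points, in every Euclidean space containing $\mathbb R^U$. The weights and coordinates of $P_0$ are at most $2^{O(\ell/p)}$ in absolute value.*

By linearity, it suffices to treat a single measure of the form (6). Set $\beta_r=\delta_0$ for $r\notin I$. For $\theta\in[0,1]^U$, let $X_\theta\in\mathbb R^U$ have independent coordinates, where a coordinate $y$ at position $r$ has law $(1-\theta_y)\delta_0+\theta_y\beta_r$. Let $Z$ be an independent standard Gaussian vector, and put

$$\rho=2^{-b},\qquad\sigma=\rho^{1/(2\kappa+3)}.$$

---

**Algorithm `Simulate`**

**Input:** An isolated system. The sample size $M$ is chosen in the analysis.

For every seed $s$, every $v\in\mathbb K^I$ with $\sum_rv_r=0$, and every $I'\subseteq I$:

1. For $r\in I$, let $B_r=\{(r,y):L^s_{I,r}(y)=v_r\}$.
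2. Draw $M$ independent samples of $X_\theta+\sigma Z$, where $\theta=\rho\sum_{r\in I'}\mathbf 1_{B_r}$.
3. Add each sample to $P_0$ with weight $(-1)^{|I\setminus I'|}\rho^{-|I|}/(M|\mathbb K|)$.

---

**Notation.** Fix $D$, and let $\Pi$ be as in (4) with $E=\mathbb R^U$. Put $\lambda_y=\|\Pi e_y\|^2$, so that $\lambda_y\le1$ and $\sum_y\lambda_y\le k$. Define

$$g(x)=\mathbb E\operatorname{gain}_{x+\sigma Z}(D),\qquad\Phi(\theta)=\mathbb E\,g(X_\theta).$$

The function $\Phi$ is multilinear. Multiplicative constants below may depend on $\kappa,k,\nu$, but not on $D$ or $\ell$.

**Claim 5.3.** *For distinct $y_1,\dots,y_j\in U$ with $j\le\kappa+1$, and every $\theta\in[0,1]^U$,*

$$|\partial_{y_1}\cdots\partial_{y_j}\Phi(\theta)|\le O(\sigma^{-2j})\,\lambda_{y_1}\cdots\lambda_{y_j}.$$

*Proof.* By (4), $g(x)$ depends only on $\Pi x$. On the range of $\Pi$, which has dimension at most $k$, it is the Gaussian convolution of a function bounded by $\|x\|^2$. Differentiating the Gaussian density in the directions $\Pi e_{y_i}$ gives

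$$|\partial^2_{y_1}\cdots\partial^2_{y_j}g(x)|\le O(\sigma^{-2j})(1+\|\Pi x\|^2)\,\lambda_{y_1}\cdots\lambda_{y_j}.$$

Differentiating $\Phi$ with respect to $\theta_y$ replaces the law of coordinate $y$ by $\beta_r-\delta_0$. Since $\beta_r$ has mean zero, every smooth function $h$ satisfies

$$\int h\,d(\beta_r-\delta_0)=\mathbb E_{\xi\sim\beta_r}\Big[\xi^2\int_0^1(1-\tau)h''(\tau\xi)\,d\tau\Big].$$

Apply this identity in each of the $j$ coordinates. It bounds the derivative of $\Phi$ by a constant times an average of $|\partial^2_{y_1}\cdots\partial^2_{y_j}g(X'+w)|$. Here $\|w\|=O(1)$, and $X'$ is $X_\theta$ with those $j$ coordinates set to zero. The coordinates of $X'$ are independent, bounded and centered, so $\mathbb E\|\Pi X'\|^2=O(\sum_y\lambda_y)=O(1)$. □

*Proof of Lemma 5.2.* We first compute $\mathbb E\operatorname{gain}_{P_0}(D)$. For fixed $s$ and $v$, the sum over $I'$ is a mixed finite difference of $\Phi$. By the fundamental theorem of calculus,

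$$\mathbb E\operatorname{gain}_{P_0}(D)=\mathbb E_s\sum_v\ \mathbb E_{\tau\in[0,\rho]^I}\sum_{(y_r)\in\prod_{r\in I}B_r}\Big(\prod_{r\in I}\partial_{y_r}\Big)\Phi\Big(\sum_{r\in I}\tau_r\mathbf 1_{B_r}\Big),$$

where $s$ and $\tau$ are uniform. A tuple $(y_r)$ appears for exactly one $v$ if it passes $s$, and does not appear otherwise.

*False tuples.* Each passes an $O(\ell\rho)$ fraction of the seeds. The sum of $\prod_r\lambda_{y_r}$ over all tuples is at most $k^\kappa$. By Claim 5.3, the false tuples contribute $O(\ell\rho\sigma^{-2\kappa})=O(\ell\sigma)$ in total.

*The true tuple.* It passes every seed. Its derivative is evaluated at a point of $[0,\rho]^U$. By Claim 5.3 with one more derivative, moving that point to $0$ changes the value by $O(\rho\sigma^{-2\kappa-2}\sum_y\lambda_y)=O(\sigma)$. At $0$ the derivative equals $\int g\,d(\iota\nu)$. Since $\mathbb E\|\Pi Z\|^2\le k$, (4) and (5) show that this is within $O(\sigma)$ of $\operatorname{gain}_{\iota\nu}(D)$.

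The bias is therefore $O(\ell\sigma)=2^{-\Omega(\ell)}$, uniformly in $D$.

It remains to bound the sampling error. The functions $x\mapsto\operatorname{gain}_x(D)$ on $\mathbb R^U$ are bounded by $\|x\|^2$. Their subgraphs are unions of at most $k+1$ halfspaces, so their VC dimension is $O(|U|)$. Every distribution that we sample has $\mathbb E\|x\|^4=O(|U|^2)$. The total absolute weight is

$$W\le(2|\mathbb K|/\rho)^\kappa=2^{O(\ell/p)}.$$

By Theorem 2.4, the expected supremum of the sampling error is $O(W|U|^{3/2}/\sqrt M)$. A suitable $M=2^{O(\ell/p)}$ makes this at most $2^{-2\ell/p}$. By Markov's inequality, the error is at most $2^{-\ell/p}$ with probability $1-o(1)$.

Finally, we sample and round to $\operatorname{poly}(\ell)$ bits, and truncate the Gaussians at $\pm\ell$. Except with probability $o(1)$, (5) shows that this changes all gains by less than $2^{-\ell}$. □

### 5.2 From gains to coresets

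**Lemma 5.4.** *Let $S_0$ be a database of unit vectors in $\mathbb R^U$ with known total weight $m$, and let $0<\alpha\le1$ and $\Delta_0>0$. Suppose that a signed set $P_0$ in $\mathbb R^U$ satisfies*

$$|\operatorname{gain}_{P_0}(D')-\operatorname{gain}_{S_0}(D')|\le\alpha\operatorname{cost}_{S_0}(D'\cup\{0\})+\Delta_0\tag{7}$$

*whenever $|D'|\le k-1$, in every Euclidean space containing $\mathbb R^U$. Without knowing $S_0$, one can compute:*

1. *A signed $(\alpha,3\Delta_0)$-coreset of a database $S_1$, obtained from $S_0$ by adding weight at the origin.*
2. *A signed $(\alpha,0)$-coreset of a database $S_2$, obtained from $S_1$ by adding unit vectors of total weight $6\Delta_0/\alpha$. These vectors cost at least $3\Delta_0/\alpha$ for any $k$ centers.*

*The running time is polynomial in the size of $P_0$, the magnitudes of its entries, and $m,k,1/\alpha,1/\Delta_0$.*

*Proof.* Let $w=m-\int\|x\|^2dP_0$. Form $P_1$ from $P_0$ by spreading weight $w$ evenly over $M\ge k|w|/\Delta_0$ new orthonormal vectors. By (4), their total gain is at most $|w|k/M\le\Delta_0$ in absolute value. Now $\int\|x\|^2dP_1=\int\|x\|^2dS_0$, so

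$$|\operatorname{cost}_{P_1}(D'\cup\{0\})-\operatorname{cost}_{S_0}(D'\cup\{0\})|\le\alpha\operatorname{cost}_{S_0}(D'\cup\{0\})+2\Delta_0 .$$

Let $D$ be any set of at most $k$ centers, and let $r$ be its distance from the origin. Moving the nearest center to the origin changes the squared distance of a point $x$ by at most $r(2\|x\|+r)$. With $V=6m+\int(2\|x\|+1)\,d|P_1|$, we get

$$\begin{aligned}|\operatorname{cost}_{P_1}(D)-\operatorname{cost}_{S_0}(D)|&\le\alpha\operatorname{cost}_{S_0}(D)+2\Delta_0+V(r+r^2)\\&\le\alpha\operatorname{cost}_{S_0}(D)+3\Delta_0+(V+V^2/\Delta_0)\,r^2 .\end{aligned}$$

Add the origin to both sets, with the same weight $w_0\ge(V+V^2/\Delta_0)/\alpha$. It contributes $w_0r^2$ to both costs, which proves item 1. This argument is valid in any larger space.

For item 2, add to both sets $2k$ further orthonormal vectors, with equal weights summing to $6\Delta_0/\alpha$. Their squared distances to the span of $D$ sum to at least $k$. They therefore cost at least $3\Delta_0/\alpha$, and $\alpha$ times this cost absorbs the additive error. □

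### 5.3 Two centers

Let $\kappa\ge4q$ and $u=\kappa^{-1/2}(1,\dots,1)$. We need an admissible measure whose gain imitates that of the single point $u$. It is convenient to invert the center in the unit sphere, which leads to the functions

$$G_\nu(z)=\int(2\langle x,z\rangle-1)_+\,d\nu(x),\qquad\omega(z)=\min\{\|z\|^2,\|z-u\|^2\}.$$

Write $G^*=G_{\delta_u}$, and note that $G^*(z)=\|z\|^2-\omega(z)$.

**Lemma 5.5.** *There is an algebraic admissible measure $\nu$ such that $|G_\nu(z)-G^*(z)|\le\frac{2q}\kappa\,\omega(z)$ for all $z\in\mathbb R^\kappa$.*

**Notation.** Let $\Omega=\mathbb R^\kappa\setminus\{0,u\}$, and let $\Omega_I$ be the set of vectors with support exactly $I$. A vector is *sparse* if it has fewer than $q$ nonzero coordinates. Fix a smooth function $\chi:\mathbb R^\kappa\to[0,1]$ that equals 1 near $u$ and has compact support in $\Omega_{[\kappa]}$. For a function $G$ that is differentiable at $u$, let $\mathcal JG$ be its affine Taylor approximation at $u$, and define on $\Omega$

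$$\widetilde G=(G-\chi\cdot\mathcal JG)/\omega .$$

Let $\mathcal V$ be the vector space of functions $G_\nu$, where $\nu$ is admissible and has no atom $x$ with $2\langle x,u\rangle=1$. These functions, and $G^*$, vanish near $0$, are affine near $u$, and grow at most linearly. So for each of them $\widetilde G$ lies in $C_0(\Omega)$, the space of continuous functions on $\Omega$ that tend to zero at $0$, at $u$ and at infinity.

**Claim 5.6.** *Let $\lambda$ be a linear functional on affine functions, and let $\mu$ be a finite signed Borel measure on $\Omega$. Suppose that*

$$\Gamma(G)=\lambda(\mathcal JG)+\int\widetilde G\,d\mu$$

*vanishes on $\mathcal V$. Then $\lambda=0$, and $\mu$ is concentrated on sparse vectors.*

*Proof.* We extend $\Gamma$ linearly to complex-valued functions, and proceed in three steps.

*Step 1: $\Gamma$ vanishes on Fourier transforms of admissible measures.* Let $\nu$ be admissible. Its dilations by $\pm1/(2\tau)$ are admissible too. So for all but finitely many $\tau>0$, the functions $z\mapsto\int(\pm\langle x,z\rangle-\tau)_+\,d\nu(x)$ belong to $\mathcal V$. We integrate over $\tau$, using Taylor's formula

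$$e^{is}-1-is=-\int_0^\infty\big(e^{i\tau}(s-\tau)_++e^{-i\tau}(-s-\tau)_+\big)\,d\tau .$$

To exchange this integral with $\Gamma$, fix $x$ and put $h_\tau(z)=(\langle x,z\rangle-\tau)_+$. For $\tau\ne\langle x,u\rangle$ we have $\mathcal Jh_\tau(z)=(\langle x,z\rangle-\tau)\cdot\mathbf 1[\tau<\langle x,u\rangle]$, so $\mathcal J$ commutes with the integral. Moreover,

$$\int_0^\infty h_\tau(z)\,d\tau\le\tfrac12\langle x,z\rangle^2,\qquad\int_0^\infty|h_\tau(z)-\mathcal Jh_\tau(z)|\,d\tau\le\tfrac12\langle x,z-u\rangle^2 .$$

Writing $h_\tau-\chi\mathcal Jh_\tau=(1-\chi)h_\tau+\chi(h_\tau-\mathcal Jh_\tau)$, we see that $\int_0^\infty|\widetilde h_\tau|\,d\tau$ is bounded on $\Omega$. So Fubini's theorem applies. Since $\nu$ annihilates affine functions, we obtain $\Gamma(\hat\nu)=0$, where $\hat\nu(z)=\int e^{i\langle x,z\rangle}d\nu(x)$.

*Step 2: $\Gamma$ vanishes on test functions.* Let $|I|\ge q$, and let $\varphi$ be smooth with compact support in $(\mathbb R\setminus\{0\})^I$. Choose $h>0$ so small that $\pi(z_I)=\prod_{r\in I}(1-\cos hz_r)$ is positive on the support of $\varphi$. For $a\in\mathbb R^I$, the measure

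$$\nu_a=\bigotimes_{r\in I}\big(\delta_{a_r}-\tfrac12\delta_{a_r+h}-\tfrac12\delta_{a_r-h}\big)\otimes\bigotimes_{r\notin I}\delta_0$$

is admissible, and $\hat\nu_a(z)=e^{i\langle a,z_I\rangle}\pi(z_I)$. Fourier inversion for $\varphi/\pi$ gives $\varphi(z_I)=\int w(a)\hat\nu_a(z)\,da$, with $w$ rapidly decreasing.

We have $|\hat\nu_a(z)|=O(\min\{1,\|z\|^2\})$, and the first two derivatives of $\hat\nu_a$ are $O(1+\|a\|^2)$. So for $G=\hat\nu_a$, both $\sup|\widetilde G|$ and the coefficients of $\mathcal JG$ are $O(1+\|a\|^2)$. Fubini's theorem and Step 1 give

$$\Gamma\big(z\mapsto\varphi(z_I)\big)=0.\tag{8}$$

*Step 3: the support of $\mu$.* First take $I=[\kappa]$ and let $\varphi$ vanish near $u$. Then (8) reads $\int\varphi/\omega\,d\mu=0$, so $\mu$ vanishes on $\Omega_{[\kappa]}\setminus\{u\}$. For a general $\varphi$ with $I=[\kappa]$, (8) now reads $\lambda(\mathcal J\varphi)=0$. Hence $\lambda=0$. As $\chi$ is supported in $\Omega_{[\kappa]}$, it follows that $\Gamma(G)=\int G/\omega\,d\mu$.

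We continue by downward induction on $|I|\ge q$. The function $\varphi(z_I)$ vanishes unless the support of $z$ contains $I$. By induction, $\mu$ vanishes on the vectors whose support strictly contains $I$. So (8) is an integral over $\Omega_I$ alone, and $\mu$ vanishes on $\Omega_I$. □

*Proof of Lemma 5.5.* Claim 5.6 with $\mu=0$ shows that $\mathcal J$ maps $\mathcal V$ onto the affine functions. Choose $G_0\in\mathcal V$ with $\mathcal JG_0=\mathcal JG^*$, and let $\mathcal V_0=\{G\in\mathcal V:\mathcal JG=0\}$. Let $\eta$ be the distance, in the supremum norm of $C_0(\Omega)$, from $(G^*-G_0)/\omega$ to the subspace $\{G/\omega:G\in\mathcal V_0\}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ of total variation at most 1 that annihilates this subspace and satisfies

$$\eta=\int(G^*-G_0)/\omega\,d\mu .$$

The functional $G\mapsto\int\widetilde G\,d\mu$ vanishes on $\mathcal V_0$, so on $\mathcal V$ it equals $-\lambda(\mathcal JG)$ for some $\lambda$. By Claim 5.6, $\lambda=0$ and $\mu$ is concentrated on sparse vectors, where $\chi=0$. In particular $\int G_0/\omega\,d\mu=0$, and $\eta=\int G^*/\omega\,d\mu$.

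For sparse $z$, the Cauchy–Schwarz inequality gives $G^*(z)\le\langle u,z\rangle^2\le\frac q\kappa\|z\|^2$. Hence $\omega(z)\ge\frac34\|z\|^2$, and $\eta\le\frac{4q}{3\kappa}<\frac{2q}\kappa$. So some $G_\nu\in G_0+\mathcal V_0$ satisfies the required inequality.

Finally, fix the sets $I$ and the numbers of atoms in a representation of $\nu$. Admissibility and the inequality are then first-order conditions on finitely many real parameters. By the Tarski–Seidenberg theorem, they have an algebraic solution. □

The measure $\nu$ depends only on the constants $q$ and $\kappa$, so it can be built into the reduction.

**Theorem 5.7.** *Assume ETH, and let $k=2$. For every $\alpha>0$ and every $C$, there is $\varepsilon>0$ such that no algorithm running in time $O(N^C)$ can find, from a signed $(\alpha,0)$-coreset of an unknown database $S$, two centers of cost at most $N^\varepsilon\cdot\operatorname{OPT}_S$.*

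*Proof.* We may assume that $\alpha\le1/2$ is rational. Choose $p$ large in terms of $C$, and let $\kappa=\lceil2q/\alpha\rceil$. Take $\nu$ from Lemma 5.5, and let $S_0=\delta_{\iota u}$.

Consider a center $c\ne0$, and let $z\in\mathbb R^\kappa$ consist of the coordinates of $c/\|c\|^2$ indexed by $T$. Then

$$\operatorname{gain}_{\iota\nu}(\{c\})=\|c\|^2G_\nu(z),\qquad\operatorname{gain}_{S_0}(\{c\})=\|c\|^2G^*(z).$$

Deleting coordinates does not increase distances, and $\|c\|\cdot\big\|c/\|c\|^2-\iota u\big\|=\|c-\iota u\|$. Therefore

$$\|c\|^2\omega(z)\le\min\{1,\|c-\iota u\|^2\}=\operatorname{cost}_{S_0}(\{c,0\}).$$

By Lemmas 5.2 and 5.5, we can compute a set $P_0$ satisfying (7) with $\Delta_0=2^{-\lfloor\varepsilon_1\ell\rfloor}$. Lemma 5.4 then gives a signed $(\alpha,0)$-coreset of $S=S_2$, with $N=2^{O(\ell/p)}$. The centers $0$ and $\iota u$ show that $\operatorname{OPT}_S\le6\Delta_0/\alpha$.

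For small enough $\varepsilon$ we have $N^\varepsilon\operatorname{OPT}_S\le1/16$. So one of the returned centers $c$ satisfies $\|c-\iota u\|^2\le1/16$. Let

$$T'=\{y\in U:c_y\ge1/(2\sqrt\kappa)\}.$$

Every element of the symmetric difference of $T$ and $T'$ contributes at least $1/(4\kappa)$ to $\|c-\iota u\|^2$. There are thus at most $\kappa/4$ such elements, so $|T'|\le2\kappa$ and $|T'\cap T|\ge p$. For each returned center with $|T'|\le2\kappa$, we try all subsets of $T'$ of size $p$. Observation 3.2 completes the proof. □

### 5.4 Many centers and a list of candidates

A list of good candidates makes the case $k=2$ easy, since one can try all pairs. For large $k$, the lower bounds of Section 4 extend to coresets as follows.

**Theorem 5.8.** *Assume ETH. For every $C$ there is $\varepsilon>0$ such that, for every sufficiently large odd $k$ and every rational $\alpha\in(0,1]$, neither of the following tasks can be solved in time $O(N^C)$.*

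1. *Given a signed $(\alpha,\Delta)$-coreset of $S$ and a list $Y$ with $\operatorname{OPT}_S(Y)=0$, find $k$ centers of cost at most $\varepsilon k\Delta/\log k$.*
2. *Given a signed $(\alpha,0)$-coreset of $S$ and a list $Y$ with $\operatorname{OPT}_S(Y)\le2\operatorname{OPT}_S$, find $k$ centers of cost at most $(\varepsilon\alpha k/\log k)\cdot\operatorname{OPT}_S$.*

*Proof.* Choose $p$ large in terms of $C$, and write $k=2\kappa+1$. Let $Y=\{0\}\cup\{\pm e_y:y\in U\}$. Let $S_0$ put weight $1/2$ on each point $\pm e_y$ with $y\in T$.

Let $\beta$ be uniform on $\{\pm1\}$, and expand the product distribution

$$Q(\tau)=\big((1-\tau)\delta_0+\tau\beta\big)^{\otimes\kappa}=\sum_{j=0}^\kappa\tau^jQ_j .$$

Then $Q_j$ is admissible for $j\ge q$. Also, $\iota Q_1=S_0-\kappa\delta_0$ has the same gains as $S_0$. By solving a Vandermonde system, choose rationals $a_0,\dots,a_{q-1}$ with $\sum_ia_i(i/q)^j=\mathbf 1[j=1]$ for $0\le j<q$. These depend only on $p$, and

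$$\nu=Q_1-\sum_ia_iQ(i/q)$$

is admissible.

For $\tau\in[0,1]$ and $X\sim\iota Q(\tau)$, every $c$ satisfies $\mathbb E\,e^{\langle X,c\rangle}\le e^{\|c\|^2/2}$. So for $|D'|\le k-1$, Jensen's inequality gives

$$\mathbb E\operatorname{gain}_X(D')\le2\ln\sum_{c\in D'\cup\{0\}}\mathbb E\,e^{\langle X,c\rangle-\|c\|^2/2}\le2\ln k .$$

By Lemma 5.2, we obtain (7) with $\Delta_0=\lceil2\ln k\sum_i|a_i|\rceil+1=O_p(\log k)$.

Apply Lemma 5.4, using $S_1$ for the first task and $S_2$ for the second. The centers $\{0\}\cup\{\pm e_y:y\in T\}$ show that $\operatorname{OPT}_{S_1}(Y)=0$ and

$$\operatorname{OPT}_{S_2}(Y)\le6\Delta_0/\alpha\le2\operatorname{OPT}_{S_2}.$$

If $\varepsilon$ is small enough in terms of $p$, then a solution to either task has cost at most $\kappa/8$.

A point of $S_0$ at distance at least $1/2$ from the solution costs at least $1/8$. So at least $\kappa$ of the $2\kappa$ points of $S_0$ are at distance less than $1/2$ from a center. Each center is that close to at most one of the points $\pm e_y$. This identifies at most $k$ elements of $U$, of which at least $\kappa/2\ge p$ lie in $T$. We try all subsets of size $p$ and apply Observation 3.2. □

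## A Proof of Theorem 2.2

The construction is that of [5], which uses interpolation on curves as in [6]. We repeat it to account for the running time and the subfield $\mathbb K$. For standard facts on finite fields, see [19].

**A short embedding.** Let $n_0=\lceil\log_2n\rceil$. The tower of [11] contains a function field over $\mathbb F_{64}$ of genus $g=O(n_0)$ with distinct rational places $P_0,\dots,P_{n_0}$. Let $G=(2g+n_0-1)P_0$. By the Riemann–Roch theorem, evaluation at $P_1,\dots,P_{n_0}$ maps $L(G)$ onto $\mathbb F_{64}^{n_0}$. Choose an $\mathbb F_2$-linear map $x\mapsto f_x$ from $\mathbb F_2^{n_0}$ to $L(G)$ with $f_x(P_i)=x_i$.

There are places of every degree at least $4g+3$ [22, Corollary 5.2.10]. Take a place $R$ of degree $4g+2n_0+3$, and let $\mathbb L$ be its residue field. Since $\deg R>2\deg G$, evaluation at $R$ is injective on $L(2G)$. Set $\phi_0(x)=f_x(R)$. The product $\phi_0(x)\phi_0(y)$ determines $f_xf_y$ linearly, and hence also $x\odot y$. This gives a linear map $\psi_0$ with $\psi_0(\phi_0(x)\phi_0(y))=x\odot y$, and $n\le|\mathbb L|\le n^{O(1)}$. Exhaustive search finds such a field and such maps in time $2^{O(\log^2n)}$.

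**The full embedding.** Let $n_1=\lceil n/n_0\rceil$. Let $\mathbb K$ be the smallest extension of $\mathbb L$ with at least $2^b$ elements. Let $\mathbb F=\mathbb L(\xi)$ be the smallest extension of $\mathbb K$ whose degree over $\mathbb L$ is at least $2n_1$. These fields have the stated sizes.

Split $x\in\mathbb F_2^n$ into $n_1$ blocks, padding with zeros, and apply $\phi_0$ to each block. Interpolate the results at $n_1$ fixed points of $\mathbb L$ by a polynomial of degree less than $n_1$, and let $\phi(x)$ be its value at $\xi$. A product of two such polynomials has degree less than $2n_1$, so it is determined linearly by its value at $\xi$. The map $\psi$ recovers this product, evaluates it at the $n_1$ points, and applies $\psi_0$ to each value. □
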